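\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathbf X}
\newcommand{\W}{\mathbf W}
\newcommand{\K}{\mathbf K}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bR}{\mathbf R}
\newcommand{\bP}{\mathbf P}
\newcommand{\cT}{\mathcal T}

\title[Covariance matrices with semimartingale columns]{On the spectral distribution of large sample covariance matrices with semimartingale columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
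\subjclass{60B20, 60G44, 60J27}
\keywords{random matrix, sample covariance matrix, Markov process, quadratic variation, random Schr\"odinger operator}

\begin{document}

\begin{abstract}
We consider sample covariance matrices whose $n$ columns are independent paths of a real It\^o semimartingale on $[0,1]$, such as a diffusion, a L\'evy process or a finite Markov chain in continuous time. The paths are observed at $m$ equidistant times, with $m/n\to y\in(0,\infty]$. Without any moment or mixing assumption, the rescaled spectral distribution converges almost surely. The limit is determined by the law of the quadratic variation, and we characterize it by a self-consistent random Schr\"odinger operator on the line. For integrable quadratic variation we decide exactly when it equals the Gaussian limit. This never happens in the presence of jumps.
\end{abstract}

\maketitle

\section{Introduction}

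A recurring theme of random matrix theory is that the spectrum of a large matrix forgets most details of the distribution of its entries. For sample covariance matrices this usually takes the form of a Gaussian equivalence: the columns may be replaced by Gaussian vectors with the same covariance. This paper describes the spectrum for Markov dependent columns at the point where that replacement stops being valid.

Let $\X_n$ be an $m\times n$ matrix with independent and identically distributed columns, and put
\[
\W_n=\frac1n\X_n\X_n^T .
\]
The limiting spectral distribution of $\W_n$ goes back to Mar\v cenko and Pastur \cite{MP67}, and to Silverstein \cite{Sil95} for general linear transformations of independent entries. Bai and Zhou \cite{BZ08} showed that it is enough for quadratic forms in a column to concentrate, and Yaskov \cite{Yas16} gave a necessary and sufficient condition of this kind for isotropic columns. Friesen and L\"owe \cite{FL12} considered columns generated by a stationary process with exponentially decaying mixed moments, their main examples being Markov chains. They found a limit that depends on the process only through its covariances. The same is now known for functions of independent random variables \cite{BMP15} and for all regular stationary processes with finite variance \cite{MP16}. Under strong concentration of quadratic forms it extends to local spectral scales \cite{FMPW26,MM26}.

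For a Markov process these results rest on the column being much longer than the relaxation time. Often, however, the process is observed over a fixed period, and $m$ is large because the sampling is fine. This is the usual situation for functional data. A column then does not average itself out, and its quadratic forms need not concentrate. The leading eigenvalues can be treated by perturbation theory, see for example \cite{JW23}, and see \cite{OW21} for integrated time series. For eigenvalues of index proportional to $n$, the general results we know of assume independence or concentration properties of Gaussian type, as in \cite{CM24}. That Gaussian predictions can fail for kernel matrices in low dimension was observed in \cite{TSW22}. The literature on realized covariance matrices \cite{ZL11,MWY23} concerns the increments of diffusions and not their paths.

Our aim is to find the limiting spectral distribution in this regime for every real It\^o semimartingale. It turns out to depend only on the law of the quadratic variation. It is described by a Schr\"odinger operator on the line whose potential is the derivative of a subordinator, and the characteristics of this subordinator solve a fixed point equation. Brownian motion gives a law of Mar\v cenko--Pastur type, while a process with a single jump gives a disordered chain of the kind introduced by Dyson \cite{Dys53}. When the quadratic variation is integrable, we show that the Gaussian limit maximizes a logarithmic determinant, and we determine when the two limits agree. For a finite Markov chain sampled ever more finely, Gaussian equivalence holds if the period of observation tends to infinity, however slowly, and it fails for every fixed period.

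The moments of the limit may be infinite, so we work with resolvents. We combine Lindeberg's replacement method, used as in \cite{Cha06}, with recursions on locally tree-like structures as in \cite{BL10,BCS23}. Here the vertices of the tree are copies of the real line. Uniqueness for the fixed point equation comes from computing one trace in two ways, an idea that appears for cavity equations on graphs in \cite{Sal13}. The use of equality in Jensen's inequality to obtain a necessary condition is in the spirit of \cite{Yas16}.

Section \ref{model} introduces the model and states the two theorems. Section \ref{examples} works out examples. The proofs are given in Sections \ref{proof1} and \ref{proof2}.

\section{The Model and the Main Results}\label{model}

Let $Z=(Z_t)_{0\le t\le1}$ be a real \emph{It\^o semimartingale}, that is, a c\`adl\`ag semimartingale whose characteristics are absolutely continuous in time \cite[Section 2.1]{JP12}. We write $c_t\,dt$ for the quadratic variation of its continuous martingale part and $F_t(dz)\,dt$ for the compensator of its jumps. No integrability is assumed. We regard the quadratic variation as a random finite measure on $[0,1]$,
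\begin{equation}\label{q}
q(dt):=d[Z]_t=c_t\,dt+\sum_k J_k\,\delta_{\tau_k}(dt),
\end{equation}
where the $\tau_k$ are the jump times and $J_1\ge J_2\ge\ldots$ are the squared jumps.

Let $Z^1,Z^2,\ldots$ be independent copies of $Z$, and define
\[
\X_n=\big(Z^j_{i/m}\big)_{1\le i\le m,\,1\le j\le n},\qquad \K_n=\frac nm\,\X_n^T\X_n,\qquad \frac mn\to y\in(0,\infty].
\]
The nonzero eigenvalues of $\K_n$ are those of $(n^2/m)\W_n$. We denote the empirical spectral distribution of the $n\times n$ matrix $\K_n$ by $\mu_n$.

Two notions are needed to describe the limit. First, for a locally finite measure $V$ on $\R$ put
\begin{equation}\label{green}
h(V):=\sup_w\frac{w(0)^2}{\int w'^2\,dx+\int w^2\,dV}\in(0,\infty],
\end{equation}
where $w$ runs through the nonzero functions in $H^1(\R)$ with compact support. This is the Green function of $-d^2/dx^2+V$ at $(0,0)$. Second, let
\begin{equation}\label{psi}
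\psi(u)=bu+\int_{(0,\infty)}(1-e^{-uz})\,\nu(dz)
\end{equation}
be the Laplace exponent of a subordinator. If $y=\infty$, the \emph{potential} with exponent $\psi$ is the random measure $V$ on $\R$ with independent increments and $\E e^{-uV(I)}=e^{-|I|\psi(u)}$ for all intervals $I$. If $y<\infty$, we modify this measure by moving the mass of each cell $((i-1)/y,i/y]$, $i\in\Z$, to the point $i/y$.

A \emph{profile} is a measurable family $\rho=(\rho_t)_{0\le t\le1}$ of probability measures on $[0,\infty]$. Profiles that agree for almost all $t$ are identified. Let $\bar h_t$ be the mean of $\rho_t$. Given $q$, attach to the jumps independent marks $h_k$ with laws $\rho_{\tau_k}$. With the convention $0\cdot\infty=0$, put
\begin{equation}\label{Y}
Y:=\int_0^1c_t\,\bar h_t\,dt+\sum_kJ_kh_k ,
\end{equation}
and let $Y_k$ be the same expression without the term $J_kh_k$. For fixed $s>0$ define
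\begin{equation}\label{bnu}
b_t:=\E\Big[\frac{c_t}{s+Y}\Big],\qquad
\nu_t(dz)\,dt:=\sum_k\P\Big(\tau_k\in dt,\ \frac{J_k}{s+Y_k}\in dz\Big).
\end{equation}
This makes sense because the jump times have densities (Lemma \ref{null}). Let $\psi_t$ be given by \eqref{psi} with these data. We call $\rho$ \emph{proper} if $Y<\infty$ almost surely and $\psi_t(1)<\infty$ for almost all $t$. In that case $V_t$ denotes the potential with exponent $\psi_t$. Our fixed point equation is
\begin{equation}\label{fix}
\rho_t=\text{law of }h(V_t)\qquad\text{for almost all }t\in[0,1].
\end{equation}

\begin{theorem}\label{main}
Let $Z$ be a real It\^o semimartingale and let $m/n\to y\in(0,\infty]$. For every $s>0$, exactly one proper profile solves \eqref{fix}. Almost surely, $\mu_n$ converges weakly to a probability measure $\mu$ on $[0,\infty)$, which is determined by
\begin{equation}\label{stieltjes}
\int\frac{\mu(dx)}{s+x}=\E\Big[\frac1{s+Y}\Big],\qquad s>0,
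\end{equation}
where $Y$ is formed with the solution for $s$. In particular, $\mu$ depends only on $y$ and on the law of the process $[Z]$.
\end{theorem}

Now assume that $[Z]_1$ is integrable. Then $\E q(dt)=v_t\,dt$ for an integrable function $v$. Let $\mu^G$ be the limit for the Gaussian martingale $\int\sqrt{v_t}\,dB_t$, where $B$ is a Brownian motion, and put
\begin{equation}\label{hG}
\gamma(s):=\int\frac{\mu^G(dx)}{s+x},\qquad
h^G_t(s):=\Big(4\gamma(s)v_t+\frac{\gamma(s)^2v_t^2}{y^2}\Big)^{-1/2}.
\end{equation}

\begin{theorem}\label{gauss}
In the setting of Theorem \ref{main}, assume that $[Z]_1$ is integrable.
\begin{enumerate}
\item[(i)] For every $s>0$,
\[
\int\log(1+x/s)\,\mu(dx)\le\int\log(1+x/s)\,\mu^G(dx)<\infty .
\]
\item[(ii)] We have $\mu=\mu^G$ if and only if $Z$ is almost surely continuous and $\int_0^1c_t\,h_t^G(s)\,dt$ is almost surely constant for every $s>0$. If $v$ is constant, the last condition says that $[Z]_1$ is almost surely constant.
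\item[(iii)] If $y=\infty$, then $\sqrt x\,\mu((x,\infty))\to\pi^{-1}\int_0^1\sqrt{v_t}\,dt$ as $x\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{samecov}
Suppose that $Z_t=Z_0+\int_0^ta_r\,dr+M_t$, where $Z_0$, the drift $a$ and the martingale $M$ are square integrable. Take jointly Gaussian processes with the same means and covariances as these three terms. The increments of the Gaussian version of $M$ are uncorrelated with the past, hence independent of it. So the Gaussian process with the mean and covariance of $Z$ is an It\^o semimartingale with quadratic variation $v_t\,dt$, and its limit is $\mu^G$. Thus part (ii) is the exact criterion for Gaussian equivalence.
\end{remark}

\begin{remark}[Continuous Observation]
Theorem \ref{main} with $y=\infty$ also holds for the matrix $\K_n=n\big(\int_0^1Z^j_tZ^l_t\,dt\big)_{j,l}$. Indeed, we can choose $m\ge n^2$ so large that the matrix of Riemann sums is within $1/n$ of it in norm, with probability at least $1-n^{-2}$. The nonzero eigenvalues of $n^{-2}\K_n$ are those of the empirical covariance operator $\frac1n\sum_jZ^j\otimes Z^j$ on $L^2[0,1]$. By part (iii), its eigenvalue of index $k=\lfloor\delta n\rfloor$ is close to $(\int\sqrt{v_t}\,dt/\pi k)^2$ for small $\delta$. The dependence on more than $v$ shows only deeper in the spectrum.
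\end{remark}

\section{Examples}\label{examples}

\subsection{Gaussian Processes and Diffusions}\label{diff}

If $Z$ is continuous, then $\nu_t=0$ and $V_t$ is deterministic. The Green function of the Laplacian on $\R$, or on the lattice $y^{-1}\Z$, gives $h(V_t)=(4b_t+b_t^2/y^2)^{-1/2}$. Hence $g=1/(s+Y)$ solves
\[
\frac1g=s+\int_0^1\frac{c_t\,dt}{\sqrt{4b_t+b_t^2/y^2}},\qquad b_t=\E[c_t\,g].
\]
For $c=v$ deterministic, this shows that $\rho_t$ is the point mass at $h_t^G(s)$ and that
\begin{equation}\label{gausseq}
1-s\gamma(s)=\gamma(s)\int_0^1v_t\,h_t^G(s)\,dt .
\end{equation}
For constant $v>0$ we call the limit $\mu_{v,y}$. It is the limit for Brownian motion and for the Ornstein--Uhlenbeck process, and for $y<\infty$ it can also be read off from \cite{Sil95}. For $v=1$ and $y=\infty$, equation \eqref{gausseq} reads $1-s\gamma=\sqrt\gamma/2$, which yields
\[
\mu_{1,\infty}(dx)=\frac{\sqrt{16x-1}}{8\pi x^2}\,\ind_{\{x\ge1/16\}}\,dx .
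\]
Up to scaling, this is the law of the reciprocal of a Mar\v cenko--Pastur variable with parameter one. A stationary diffusion with diffusion coefficient $\sigma$ and $v=\E\sigma(Z_0)^2\in(0,\infty)$ has the limit $\mu_{v,y}$ if and only if $\int_0^1\sigma(Z_t)^2dt$ is almost surely constant.

\subsection{Markov Chains on a Finite State Space}

Let $\xi$ be a stationary irreducible Markov chain in continuous time on a finite set, with generator $Q$. Let $f$ be a nonconstant real function on the state space, and put
\[
\Gamma(a):=\sum_{a'}Q(a,a')\big(f(a')-f(a)\big)^2,\qquad v:=\E\,\Gamma(\xi_0)>0 .
\]
Fill the columns of $\X_n$ with independent copies of $(f(\xi_{i\Delta}))_{1\le i\le m}$. These come from the discrete chain with transition matrix $e^{\Delta Q}$. For fixed $\Delta$, Gaussian equivalence holds by \cite{MP16}, and under a symmetry assumption already by \cite{FL12}. The next result shows how far it extends.

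\begin{corollary}\label{chain}
Let $m/n\to y\in(0,\infty)$, let $\Delta=\Delta_n\to0$, and put $T_n=m\Delta_n$.
\begin{enumerate}
\item[(i)] If $T_n\to\infty$, the spectral distribution of $\K_n/T_n$ converges almost surely to $\mu_{v,y}$.
\item[(ii)] If $T_n=T$ is constant, it converges almost surely to a law different from $\mu_{v,y}$.
\end{enumerate}
Gaussian columns with the same covariance lead to $\mu_{v,y}$ in both cases.
\end{corollary}

Case (ii) follows from Theorems \ref{main} and \ref{gauss} and Remark \ref{samecov}, applied to $Z_t=f(\xi_{Tt})/\sqrt T$. Case (i) is proved in Section \ref{long}.

\subsection{L\'evy Processes}

Suppose that $[Z]$ is a subordinator with Laplace exponent $\chi\neq0$. This holds for every nondeterministic L\'evy process. It also holds for the chain on $\{-1,1\}$ that changes sign at rate $\lambda$, with $\chi(u)=\lambda(1-e^{-4u})$. Recall Mecke's formula \cite[Theorem 4.1]{LP18}: a Poisson process $\Pi$ with intensity measure $\Theta$ satisfies
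\[
\E\sum_{x\in\Pi}f(x,\Pi-\delta_x)=\int\E f(x,\Pi)\,\Theta(dx),\qquad f\ge0 .
\]
It shows that $\psi_t=\psi$ does not depend on $t$. With $h=h(V)$, our equations become
\[
\psi(u)=\E\,\chi\Big(\frac u{s+Y}\Big),\qquad \E e^{-uY}=\exp\big(-\E\,\chi(uh)\big).
\]

For $y=\infty$, the law of $h$ is given by the classical method of Frisch and Lloyd \cite{FL60}, see also \cite{Kot76,BT08}. Splitting the line at $0$ gives $1/h=U+U'$, where $U$ and $U'$ are independent and follow the stationary law of the Riccati equation $dU=-U^2dx+dV$. By stationarity, $\varphi(u)=\E e^{-uU}$ solves
\[
u\,\varphi''(u)=\psi(u)\,\varphi(u),\qquad\varphi(0)=1,\quad\varphi(\infty)=0 .
\]

For example, let $Z$ be stable of index $2\beta<2$, normalized so that $\chi(u)=u^\beta$, and put $\zeta=1/(1+\beta)$. Then $\psi(u)=au^\beta$ with $a=\E(s+Y)^{-\beta}$, and $\varphi(u)=2(z/2)^\zeta K_\zeta(z)/\Gamma(\zeta)$. Here $z=2\zeta\sqrt a\,u^{1/(2\zeta)}$, $K_\zeta$ is the modified Bessel function and $\Gamma$ is Euler's function. From $\int_0^\infty zK_\zeta(z)^2dz=\Gamma(1+\zeta)\Gamma(1-\zeta)/2$ we get
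\[
\E h^\beta=\frac1{\Gamma(\beta)}\int_0^\infty u^{\beta-1}\varphi(u)^2\,du=C_\beta\,a^{-\beta\zeta},\qquad
C_\beta=\frac{\zeta^{2\zeta}\,\Gamma(1-\zeta)}{\Gamma(\zeta)\,\Gamma(\beta)} .
\]
Thus $Y=C_\beta^{1/\beta}a^{-\zeta}S$ with $\E e^{-uS}=e^{-u^\beta}$, and $a$ is the unique positive solution of
\[
a=\E\big(s+C_\beta^{1/\beta}a^{-\zeta}S\big)^{-\beta}.
\]
This is a counterpart for stable paths of the laws found in \cite{BDG09} for independent heavy-tailed entries.

\subsection{A Single Jump}

Let $Z_t=\ind_{\{\tau\le t\}}$ with $\tau$ uniform on $[0,1]$. As for Brownian motion, we have $\E Z_rZ_t=\min(r,t)$, $v=1$ and $[Z]_1=1$. Nevertheless $\mu\ne\mu_{1,y}$ by Theorem \ref{gauss}. Here $Y_1=0$, so no fixed point has to be found: $\psi(u)=1-e^{-u/s}$ and $Y=h(V)$. Under continuous observation, and with the columns ordered by their jump times, $\K_n^{-1}$ is the tridiagonal matrix of a harmonic chain with random springs.

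\section{Proof of Theorem \ref{main}}\label{proof1}

We first add a mass term $\kappa^2$ to the Laplacian, which makes all Green functions bounded. Then we show that a column enters only through its quadratic variation. This lets us replace $Z$ by a process with finitely many jumps, for which the matrix is locally a tree. At the end both approximations are removed.

\subsection{Reduction to an exponential kernel}

Let $\bD$ be the $m\times n$ matrix of the increments $Z^j_{i/m}-Z^j_{(i-1)/m}$. For $\kappa>0$ put
\[
x_i=\frac{in}m,\qquad H=\frac1{2\kappa},\qquad\bC=\big(He^{-\kappa|x_i-x_j|}\big)_{1\le i,j\le m},\qquad\K_n^\kappa=\bD^T\bC\bD .
\]
Let $F_n$ and $F_n^\kappa$ be the spectral distribution functions of $\K_n$ and $\K_n^\kappa$.

\begin{lemma}\label{reg}
For all $x\ge0$,
\[
F_n^\kappa\Big(\frac x{1+\kappa}\Big)-\sqrt\kappa-\frac4n\le F_n(x)\le F_n^\kappa(x)+\frac3n .
\]
\end{lemma}

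\begin{proof}
Subtracting the initial values changes $\X_n$ by a matrix of rank at most one, and $F_n$ by at most $1/n$. After that, $\K_n=\bD^T\bC_0\bD$ with $(\bC_0)_{ij}=L-\max(x_i,x_j)$ and $L=x_{m+1}\le2n$. This is the Green function of $-d^2/dx^2$ on $[0,L]$, with a Neumann condition at $0$ and a Dirichlet condition at $L$. Let $e_k$ be the normalized eigenfunctions of this operator and $\omega_k^2$ its eigenvalues, where $\omega_k=(k-\frac12)\pi/L$. For $\kappa\ge0$ put
\[
(\bC_\kappa)_{ij}=\sum_{k\ge1}\frac{e_k(x_i)e_k(x_j)}{\omega_k^2+\kappa^2}.
\]
The Green functions of $-d^2/dx^2+\kappa^2$ on $[0,L]$ and on $\R$ differ by a linear combination of the products $e^{\pm\kappa x}e^{\pm\kappa x'}$. Hence $\bC_\kappa-\bC$ has rank at most two. Clearly $\bC_\kappa\le\bC_0$. On the other hand, $\omega_k^{-2}\le(1+\kappa)/(\omega_k^2+\kappa^2)$ whenever $\omega_k^2\ge\kappa$. So $\bC_0$ is at most $(1+\kappa)\bC_\kappa$ plus a matrix of rank at most $n\sqrt\kappa+1$. The min-max principle gives the claim.
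\end{proof}

\subsection{The role of the quadratic variation}

Let $d\in\R^m$ be the vector of increments of $Z$, and put $q_i=q(((i-1)/m,i/m])$. Below, $\bR$ denotes a deterministic symmetric matrix.

\begin{lemma}\label{forms}
For all $\kappa,\eta>0$,
\[
\sup_{0\le\bR\le\bC}\P\Big(\Big|d^T\bR d-\sum_i\bR_{ii}q_i\Big|>\eta\Big)\to0\qquad\text{as }n\to\infty .
\]
\end{lemma}

\begin{proof}
We have $\bR_{ii}\le H$ and $\tr\bR^2\le\tr\bC^2=o(m^2)$. Suppose first that $Z$ is a square integrable martingale with $d\langle Z\rangle_t\le A\,dt$. By orthogonality of martingale increments,
\[
\E\Big(\sum_jd_j\sum_{i<j}\bR_{ij}d_i\Big)^2\le\frac{A^2}{m^2}\tr\bR^2\to0 .
\]
By It\^o's formula, $d_i^2-q_i=2\int_{(i-1)/m}^{i/m}(Z_{t-}-Z_{(i-1)/m})\,dZ_t$. These variables are orthogonal, with second moments at most $2A^2/m^2$. Hence $\sum_i\bR_{ii}(d_i^2-q_i)$ has second moment at most $2H^2A^2/m$. This settles the special case.

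In general, fix $L\ge1$. Let $M^L$ be the sum of the continuous martingale part of $Z$ and its compensated jumps of size at most $L$. Then $d\langle M^L\rangle_t=a_t\,dt$ with $a_t=c_t+\int_{|z|\le L}z^2F_t(dz)$. Write $M^L=M+M'$ with $M=\int\ind_{\{a_t\le A\}}dM_t^L$, so that the special case applies to $M$. For large $L$ it is very likely that no jump exceeds $L$. On this event $q=d[M]+d[M']$ and $Z=Z_0+M+M'+S$, where $S$ is continuous and of finite variation.

The increments $d_S$ of $S$ satisfy
\[
d_S^T\bC d_S\le He^{\kappa n/m}\iint e^{-\kappa n|t-t'|}\,|dS_t|\,|dS_{t'}|\to0 .
\]
If $M'$ is stopped when $\langle M'\rangle$ reaches $\delta$, then $\E[M']_1\le\delta$ and $\E\,d_{M'}^T\bC d_{M'}\le H\delta$. The probability that it is stopped at all tends to zero as $A\to\infty$. So for large $A$, both $[M']_1$ and $d_{M'}^T\bC d_{M'}$ are small in probability, uniformly in $n$. Finally, $(d^T\bR d)^{1/2}$ is a seminorm in $d$ that is bounded by $(d^T\bC d)^{1/2}$, and $\sum_i\bR_{ii}q_i\le H[Z]_1$. The claim follows.
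\end{proof}

For a random vector $d\in\R^m$, let $S_n(d)=\frac1n\E\tr(s+\bD^T\bC\bD)^{-1}$, where the columns of $\bD$ are independent copies of $d$.

\begin{lemma}\label{lind}
For random vectors $d$ and $\tilde d$ on a common probability space,
\[
|S_n(d)-S_n(\tilde d)|\le\frac2s\sup_{0\le\bR\le\bC}\E\min\big(1,\,s^{-1}|d^T\bR d-\tilde d^{\,T}\bR\tilde d|\big).
\]
Moreover, $\frac1n\tr(s+\bD^T\bC\bD)^{-1}-S_n(d)\to0$ almost surely.
\end{lemma}

\begin{proof}
We have
\[
n-s\tr(s+\bD^T\bC\bD)^{-1}=m-\tr\big(1+s^{-1}\bC^{1/2}\bD\bD^T\bC^{1/2}\big)^{-1}.
\]
Let $\bP$ be the inverse on the right, formed without one of the columns. By the Sherman--Morrison formula, inserting $d$ as this column increases the right-hand side by
\[
\frac{d^T\bR_2d}{s+d^T\bR_1d},\qquad\text{where }\bR_k=\bC^{1/2}\bP^k\bC^{1/2},\quad0\le\bR_2\le\bR_1\le\bC .
\]
On the set $0\le u_2\le u_1$, the function $u_2/(s+u_1)$ takes values in $[0,1]$ and its partial derivatives are bounded by $1/s$. Exchanging the columns one at a time, conditionally on the others, gives the inequality. We also see that one column changes the normalized trace by at most $1/(ns)$. The bounded differences inequality and the Borel--Cantelli lemma give the last claim.
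\end{proof}

The next lemma is the reason why the local structure of the matrix is a tree.

\begin{lemma}\label{null}
Let $N\subset[0,1]^r$ be a Borel set of Lebesgue measure zero. Almost surely, no $r$-tuple of distinct jump times of $Z$ lies in $N$.
\end{lemma}

\begin{proof}
It suffices to consider increasing tuples, and we use induction on $r$. Let $P$ be the random set of all $t$ such that $(t_1,\ldots,t_{r-1},t)\in N$ for some jump times $t_1<\ldots<t_{r-1}<t$. For $r=1$ this is $N$ itself. The set $P$ is predictable. By Fubini's theorem and the induction hypothesis, it is almost surely a countable union of null sets. So the expected number of jumps in $P$ is $\E\iint\ind_P(t)F_t(dz)\,dt=0$.
\end{proof}

\subsection{Green functions}

For $\kappa\ge0$ put $h_\kappa(V)=h(V+\kappa^2dx)$. If $\kappa>0$, then $h_\kappa(V)\le h_\kappa(0)=H$. Let $h^D_\ell(V)$ be the supremum that defines $h_\kappa(V)$, restricted to functions supported in $[-\ell,\ell]$. Let $h^N_\ell(V)$ be the supremum over all $w\in H^1(-\ell,\ell)$, with the integrals taken over $(-\ell,\ell)$.

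For potentials $V$ and $V'$ we write $V\preceq V'$ if $b\le b'$ and $\nu((z,\infty))\le\nu'((z,\infty))$ for all $z>0$. The jumps of all potentials can be generated from one Poisson process by inverting these tails. Then $V\preceq V'$ implies $V\le V'$ as measures. For a potential $V$ and a law $\varrho$ on $[0,\infty]$ with mean $\bar h$, define
\[
A(V,\varrho):=b\,\bar h+\iint\frac{zh}{1+zh}\,\nu(dz)\,\varrho(dh),\qquad
N_\kappa(V):=A\big(V,\text{law of }h_\kappa(V)\big).
\]
Since $z/(1+zH)\ge\min(1,uz)/(u+H)$, a law $\varrho$ on $[0,H]$ satisfies
\begin{equation}\label{Abound}
\frac{\bar h\,\psi(u)}{u+H}\le A(V,\varrho)\le\bar h\Big(b+\int z\,\nu(dz)\Big),\qquad u>0 .
\end{equation}

\begin{lemma}\label{greenlem}
\begin{enumerate}
\item[(i)] If $\kappa>0$, then $h_\ell^D\le h_\kappa\le h_\ell^N\le\Lambda h_\ell^D$ with $\Lambda=(1+1/(\kappa\ell))^2$.
\item[(ii)] If $\kappa>0$, then $h^D_\ell$ and $h_\kappa$ are continuous under vague convergence. In particular, if the exponents of potentials $V^p$ converge at all rational points to that of a potential $V$, then $h_\kappa(V^p)\to h_\kappa(V)$ in distribution.
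\item[(iii)] If $\kappa\ge0$ and $V\preceq V'$, then $N_\kappa(V)\le N_\kappa(V')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only the last inequality needs proof. Multiply $w$ by $(1-|x|/\ell)_+$. By Minkowski's inequality, the square root of the denominator grows by at most $\ell^{-1}\|w\|_{L^2(-\ell,\ell)}$, hence by a factor of at most $1+1/(\kappa\ell)$.

(ii) Along a vaguely convergent sequence, the supremum for $h_\ell^D$ may be restricted to functions with $w(0)=1$ and $\int w'^2\le\mathrm{const}$. These form a compact set in the uniform norm, on which $\int w^2dV$ converges uniformly. So $h_\ell^D$ is continuous, and by (i) so is $h_\kappa$.

(iii) Let $G_V(x)$ be defined like $h_\kappa(V)$, with $w(x)^2$ in the numerator. Then $1/G_{V+z\delta_x}(x)=1/G_V(x)+z$. By Mecke's formula, $N_\kappa(V)$ is therefore the mean mass per unit length of the stationary random measure $G_V(x)V(dx)$. Let $G_V^\ell$ be obtained by allowing only functions supported in $[-\ell,\ell]$. It is at most $G_V$. For $|x|\le\ell-r$ it is at least the analogous quantity for $[x-r,x+r]$, which increases to $G_V(x)$ as $r\to\infty$. Hence
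\[
N_\kappa(V)=\lim_{\ell\to\infty}\frac1{2\ell}\,\E\int G_V^\ell(x)\,V(dx).
\]
Give $H_0^1(-\ell,\ell)$ the squared norm $\int(w'^2+\kappa^2w^2)\,dx$, and let $k_x$ represent evaluation at $x$. The operator $T=\int k_x\otimes k_x\,V(dx)$ is positive and of trace class, and $G_V^\ell(x)=\langle k_x,(1+T)^{-1}k_x\rangle$. Thus $\int G^\ell_V\,dV=\tr T(1+T)^{-1}$, which is increasing in $V$.
\end{proof}

\subsection{A comparison principle}

For a proper profile $\rho$, let $(\cT_\kappa\rho)_t$ be the law of $h_\kappa(V_t)$. A \emph{solution for $\kappa$} is a proper profile with $\rho=\cT_\kappa\rho$, so that \eqref{fix} is the case $\kappa=0$. We write $\rho\le\rho'$ if $\rho_t$ is stochastically smaller than $\rho'_t$ for almost all $t$. Marks are always generated by applying quantile functions to the same independent uniform variables. Then $\rho\le\rho'$ implies $Y\le Y'$ and $Y_k\le Y_k'$. It follows that $V'_t\preceq V_t$ and $\cT_\kappa\rho\le\cT_\kappa\rho'$.

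Let $\Omega'$ be an event that is independent, jointly with $q$, of these uniform variables. Restricting the expectations in \eqref{bnu} to $\Omega'$ defines a potential $V_t[\Omega']$ with exponent $\psi_t[\Omega']$. For proper $\rho$ we have
\begin{equation}\label{trace}
\E\Big[\ind_{\Omega'}\frac Y{s+Y}\Big]=\int_0^1A\big(V_t[\Omega'],\rho_t\big)\,dt .
\end{equation}
To see this, expand the numerator by \eqref{Y}. With $z=J_k/(s+Y_k)$, the $k$-th jump contributes $zh_k/(1+zh_k)$. Given everything else, $h_k$ has law $\rho_{\tau_k}$.

\begin{lemma}\label{comp}
Let $\kappa\ge0$, and let $\rho'$ and $\rho''$ be proper profiles with $\rho'\le\cT_\kappa\rho'$ and $\rho''=\cT_\kappa\rho''$. Then $\rho'\le\rho''$. In particular, there is at most one solution for $\kappa$.
\end{lemma}

\begin{proof}
Let $\rho$ be the profile whose quantile functions are the maxima of those of $\rho'$ and $\rho''$. It is proper, because $Y\le Y'+Y''$ and $\psi_t\le\psi_t''$. By monotonicity, $\cT_\kappa\rho$ dominates both $\rho'$ and $\rho''$, so $\rho\le\cT_\kappa\rho$. Now \eqref{trace} and Lemma \ref{greenlem}(iii) give
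\[
\E\frac Y{s+Y}=\int_0^1A(V_t,\rho_t)\,dt\le\int_0^1N_\kappa(V_t)\,dt\le\int_0^1N_\kappa(V_t'')\,dt=\E\frac{Y''}{s+Y''}.
\]
Since $Y-Y''$ is a sum of nonnegative terms, all these terms vanish almost surely. Thus $Y=Y''$ and $Y_k=Y_k''$ for all $k$. We conclude that $\rho'\le\rho\le\cT_\kappa\rho=\cT_\kappa\rho''=\rho''$.
\end{proof}

\subsection{Columns of finite type}

Fix a partition of $[0,1]$ into dyadic intervals of equal length. A \emph{type} is a finite, possibly empty, list $\sigma=((J_k,I_k))_k$ of positive numbers $J_k$ and intervals $I_k$ of the partition. We say that $q$ is of \emph{finite type} if it is generated as follows. One of finitely many types $\sigma$ is drawn with probability $\pi(\sigma)$, the times $\tau_k$ are drawn independently and uniformly from the $I_k$, and $q=\sum_kJ_k\delta_{\tau_k}$.

The associated column $d$ is the vector of increments of $\sum_k\sqrt{J_k}\,\ind_{\{\tau_k\le t\}}$. It satisfies the conclusion of Lemma \ref{forms}, since $\E\bR_{\lceil m\tau_k\rceil,\lceil m\tau_l\rceil}^2=O(m^{-2}\tr\bR^2)$ for $k\ne l$. For independent columns $d_1,\ldots,d_n$ of this kind, Schur's formula gives
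\begin{equation}\label{schur}
\big((s+\K_n^\kappa)^{-1}\big)_{11}=\frac1{s+Y^{(n)}},\qquad
Y^{(n)}:=d_1^T\Big(\bC^{-1}+\frac1s\sum_{j\ge2}d_jd_j^T\Big)^{-1}d_1 .
\end{equation}

\begin{lemma}\label{finite}
Let $\kappa>0$ and let $q$ be of finite type. Then there is a solution for $\kappa$. Conditionally on the type of the first column, $Y^{(n)}$ converges in distribution to the variable $Y$ formed with this solution.
\end{lemma}

\begin{proof}
All profiles on $[0,H]$ are proper. The iterates $\cT_\kappa^r\delta_0$ increase in $r$ and the iterates $\cT_\kappa^r\delta_H$ decrease. They are constant in $t$ on each interval of the partition. Both limits are solutions, by bounded convergence and Lemma \ref{greenlem}(ii). By Lemma \ref{comp} they coincide.

The kernel $He^{-\kappa|x-x'|}$ is the reproducing kernel of $H^1(\R)$ with the squared norm $\int(w'^2+\kappa^2w^2)\,dx$. Therefore
\begin{equation}\label{var}
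Y^{(n)}=\sup_{w\in H^1(\R)}\frac{d_1(w)^2}{\int(w'^2+\kappa^2w^2)\,dx+s^{-1}\sum_{j\ge2}d_j(w)^2},
\end{equation}
where $d(w)=\sum_k\sqrt{J_k}\,w(x_{\lceil m\tau_k\rceil})$. We call $x_{\lceil m\tau_k\rceil}$ the position of the $k$-th jump.

Fix $r\in\N$ and $\ell>0$, with $y\ell\notin\Z$ if $y<\infty$. The \emph{window} of a jump at position $x$ is $(x-\ell,x+\ell)$. The windows of the jumps of the first column form generation $0$. A column not met before belongs to generation $i+1$ if it has a jump in a window of generation $i$. The windows of its other jumps then belong to generation $i+1$. We stop after generation $r+1$.

A given jump of a given column falls into a given window with probability $O(1/n)$, and the jump times of a column of known type are independent. Hence the expected number of jumps met is bounded. With probability tending to one, all windows are disjoint, and none contains a point $nt$ where $t$ is an endpoint of the partition. The explored structure is then a tree. Record its types, and the positions of jumps relative to the centres of the windows. By the Poisson limit theorem, this tree converges in distribution to a branching process. In the limit, a window belonging to the interval $I$ receives columns of type $\sigma$ through their $k$-th jump, for each $k$ with $I_k=I$, at the points of independent Poisson processes of intensity $\pi(\sigma)/|I|$. These points are moved to $y^{-1}\Z$ if $y<\infty$.

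We bound \eqref{var} from below by allowing only functions that vanish outside the windows of generations $0,\ldots,r$. We bound it from above by dropping the integral outside these windows, together with all columns $j\ge2$ that are not in generations $1,\ldots,r$. Both bounds can be computed from the leaves inwards. Suppose that the least cost of the $l$-th window of a column and of all its descendants, given the value $u_l$ at its centre, is $u_l^2/h_l$. If the column was met through its $k$-th jump, it contributes
\[
\min_{(u_l)_{l\ne k}}\Big[\sum_{l\ne k}\frac{u_l^2}{h_l}+\frac1s\Big(\sum_l\sqrt{J_l}\,u_l\Big)^2\Big]=\frac{J_k}{s+\sum_{l\ne k}J_lh_l}\,u_k^2
\]
to the parent window. These contributions define a measure $V$ on that window, whose own value is then $h_\ell^D(V)$ in the lower bound and $h^N_\ell(V)$ in the upper bound. At the root we obtain
\[
\sup_u\frac{(\sum_l\sqrt{J_l}\,u_l)^2}{\sum_lu_l^2/h_l}=\sum_lJ_lh_l .
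\]
The lower recursion starts with the values $0$ in generation $r+1$. The upper one starts with the values $h_\ell^N(0)\le\Lambda H$ in generation $r$.

In the limiting tree, if the values in one generation have the profile $\rho$, then the measures in the preceding generation are restrictions of the potentials $V_t$ defined by \eqref{bnu}. Each step of the recursion is increasing. Multiplying all its inputs by a factor $\lambda\ge1$ multiplies its output by at most $\lambda$. By Lemma \ref{greenlem}(i), we may thus exchange $h_\ell^N$, $h_\ell^D$ and $h_\kappa$ at the cost of a factor $\Lambda$ per generation. The recursion with $h^D_\ell$ passes to the limit $n\to\infty$ by Lemma \ref{greenlem}(ii).

Consequently, every limit law of $Y^{(n)}$ lies stochastically between the law of $\Lambda^{-r-1}Y$ under the profile $\cT_\kappa^{r+1}\delta_0$ and that of $\Lambda^{r+1}Y$ under $\cT_\kappa^r\delta_H$. Let $\ell\to\infty$ and then $r\to\infty$.
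\end{proof}

\subsection{Approximation by finite types}\label{approx}

We return to the measure \eqref{q} and write $|q|$ for its total mass. For $p\in\N$, let $\Pi^p$ be, given $Z$, a Poisson process with intensity $p\,c_t\,dt$. Put
\[
\hat q^{\,p}:=\frac1p\Pi^p+\sum_k\frac{\lfloor pJ_k\rfloor}p\,\delta_{\tau_k}.
\]
This measure has finitely many atoms, and the list of their sizes takes countably many values. Given this list, the times have a joint density, by Lemma \ref{null} and Fubini's theorem. Keep finitely many lists, replace the others by the empty list, and approximate the densities in $L^1$ by step functions on dyadic cubes. This gives a measure $q^p$ of finite type with $\E|q^p|\le\E|q|$, coupled so that $E_p=\{q^p=\hat q^{\,p}\}$ has probability at least $1-1/p$.

The rounding error is at most $\sum_k\min(J_k,1/p)$, which tends to zero. For $0\le f\le H$, the conditional variance of $p^{-1}\int f\,d\Pi^p$ is at most $H^2|q|/p$. So for every $\eta>0$,
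\begin{equation}\label{close}
\sup_{0\le f\le H}\P\Big(\Big|\int f\,dq^p-\int f\,dq\Big|>\eta\Big)\to0\qquad\text{as }p\to\infty .
\end{equation}
Let $\rho^p$ be the solution for $\kappa$ that belongs to $q^p$, with associated quantities $Y^p$, $\bar h^p_t$, $\psi_t^p$ and $V_t^p$.

\begin{lemma}\label{stable}
Let $\kappa>0$. Then there is a solution for $\kappa$ that belongs to $q$, and $Y^p\to Y$ in distribution. This convergence also holds conditionally on any event of positive probability in the space on which $Z$ is defined.
\end{lemma}

\begin{proof}
By Lemma \ref{comp} it is enough to argue along subsequences. So we may assume that there is a profile $\rho$ on $[0,H]$ such that, for every continuous $\phi$, the functions $t\mapsto\int\phi\,d\rho_t^p$ converge weak-$*$ in $L^\infty[0,1]$ to $t\mapsto\int\phi\,d\rho_t$. We form $Y$ and $\psi_t$ with $q$ and $\rho$. If $Z$ has only finitely many jumps, we add jumps of size zero at independent uniform times.

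\emph{Step 1: Convergence of $Y^p$.} Mark the points of $\Pi^p$ and the times $\tau_k$ according to $\rho^p$, and call the latter marks $h_k^p$. Let $\hat Y^p$ be the resulting value of \eqref{Y} for $\hat q^{\,p}$. We may assume that $\hat Y^p=Y^p$ on $E_p$. The conditional mean of the Poisson part is $\int c_t\bar h_t^p\,dt$, which tends to $\int c_t\bar h_t\,dt$. As in \eqref{close}, it follows that
\begin{equation}\label{fact1}
\hat Y^p-\int_0^1c_t\bar h_t\,dt-\sum_{k\le r}J_kh_k^p\to0
\end{equation}
in probability, as $p\to\infty$ and then $r\to\infty$.

Let $f$ be a random continuous function on $[0,H]^r$, defined on the space of $Z$, with $\E\|f\|_\infty<\infty$. We claim that $\E f(h_1^p,\ldots,h_r^p)\to\E f(h_1,\ldots,h_r)$. If $f$ does not depend on its $k$-th argument, we claim moreover that
\begin{equation}\label{fact2}
\sup_{\|a\|_\infty\le1}\Big|\E\Big[a(\tau_k)\big(f(h^p_1,\ldots,h_r^p)-f(h_1,\ldots,h_r)\big)\Big]\Big|\to0 .
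\end{equation}
By approximation we may take $f=F\prod_l\phi_l(h_l)$, with $F$ integrable and the $\phi_l$ deterministic. By Lemma \ref{null}, the signed measure $\E[F;(\tau_1,\ldots,\tau_r)\in\cdot\,]$ has a density. This density is an $L^1$-limit of finite sums of product functions, and for a product function both claims follow from the weak-$*$ convergence. Together with \eqref{fact1} we get
\begin{equation}\label{fact3}
\E[F\phi(\hat Y^p)]\to\E[F\phi(Y)]
\end{equation}
for integrable $F$ and bounded Lipschitz $\phi$. It remains to show that $\rho$ is a solution.

\emph{Step 2: Columns of bounded mass.} Fix $u>0$ and put $\Omega_L=\{|q|\le L\}$. We claim that
\begin{equation}\label{good}
\psi_t^p[\Omega_L\cap E_p](u)\to\psi_t[\Omega_L](u)\qquad\text{in }L^1(dt).
\end{equation}
On the left we may use $\hat q^{\,p}$ in place of $q^p$, and then omit $E_p$. The error in $L^1$ is at most $\frac us\E[|\hat q^{\,p}|;\Omega_L\setminus E_p]\le\frac us\sqrt{(L^2+L)/p}$. By Mecke's formula, the Poisson points now contribute
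\[
\E\Big[\ind_{\Omega_L}\,c_t\,p\Big(1-\exp\frac{-u}{p(s+\hat Y^p)}\Big)\Big].
\]
By \eqref{fact3} this tends to $u\,\E[\ind_{\Omega_L}c_t/(s+Y)]$ for almost all $t$. It is bounded by the integrable function $\frac us\E[\ind_{\Omega_L}c_t]$. The contribution of the $k$-th jump converges in $L^1$ by \eqref{fact1} and \eqref{fact2}, since it does not involve the $k$-th mark. Its norm is at most $\frac us\E[\ind_{\Omega_L}J_k]$, which is summable in $k$. This proves \eqref{good}.

\emph{Step 3: The means $\bar h^p_t$ are rarely small.} The test function $(1-|x|)_+$ shows that $h_\kappa(V)\ge e^{-V([-1,1])}/(2+\kappa^2)$. So every potential with $\psi(1)\le1$ satisfies
\[
\E h_\kappa(V)\ge\delta_0:=\frac{e^{-2-1/y}}{2+\kappa^2}.
\]
If $\E h_\kappa(V)<\delta_0$, then $\psi(1)>1$, and $V$ dominates the potential with exponent $\psi/\psi(1)$. Lemma \ref{greenlem}(iii) and \eqref{Abound} then give $N_\kappa(V)\ge\delta_0/(1+H)$.

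Now split $N_\kappa(V^p_t)=A(V_t^p,\rho_t^p)$ according to $\Omega_L\cap E_p$ and its complement. Estimate the first part by the upper bound in \eqref{Abound} and the second by \eqref{trace}. For $\delta<\delta_0$ we obtain
\[
\frac{\delta_0}{1+H}\,\big|\{t:\bar h_t^p<\delta\}\big|\le\frac{\delta L}s+\P(\Omega_L^c)+\frac1p .
\]
Since $L$ is arbitrary, $\limsup_p|\{t:\bar h^p_t<\delta\}|\to0$ as $\delta\to0$.

\emph{Step 4: The remaining columns.} Put $R_t^{p,L}=\psi_t^p[(\Omega_L\cap E_p)^c](u)$. By \eqref{Abound} and \eqref{trace},
\[
\int_0^1\bar h_t^p\,R_t^{p,L}\,dt\le(u+H)\Big(\P(\Omega_L^c)+\frac1p\Big).
\]
By Step 3, $R^{p,L}$ therefore tends to zero in Lebesgue measure, as $p\to\infty$ and then $L\to\infty$. By \eqref{good}, the differences $\psi_t[\Omega_{L'}](u)-\psi_t[\Omega_L](u)$ then tend to zero in measure as $L\to\infty$, uniformly in $L'>L$. Since $\psi_t[\Omega_{L'}](u)$ increases to $\psi_t(u)$, the latter is finite almost everywhere, and $\psi^p_t(u)\to\psi_t(u)$ in measure.

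Along a further subsequence this convergence holds for almost all $t$ and all rational $u$. By Lemma \ref{greenlem}(ii), $\rho_t^p$ then converges weakly to the law of $h_\kappa(V_t)$ for almost all $t$. Hence $\rho=\cT_\kappa\rho$. The profile is proper, as $Y\le H|q|$.
\end{proof}

Let $d^p$ be the column associated with $q^p$. By Lemmas \ref{forms} and \ref{lind} and by \eqref{close},
\[
\lim_{p\to\infty}\limsup_{n\to\infty}|S_n(d)-S_n(d^p)|=0 .
\]
Let $\rho^\kappa$ be the solution from Lemma \ref{stable}, and $Y^\kappa$ the corresponding variable \eqref{Y}. By \eqref{schur} and Lemmas \ref{lind}, \ref{finite} and \ref{stable}, for every $s>0$,
\[
\frac1n\tr(s+\K_n^\kappa)^{-1}\to\E\frac1{s+Y^\kappa}\qquad\text{almost surely.}
\]
As $Y^\kappa\le H|q|$, the limit multiplied by $s$ tends to one as $s\to\infty$. So the spectral distribution of $\K_n^\kappa$ converges almost surely to a probability measure $\mu^\kappa$ with this Stieltjes transform.

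\subsection{Removing the mass term}\label{remove}

We let $\kappa\downarrow0$ along a sequence. Let $F^\kappa$ be the distribution function of $\mu^\kappa$. By Lemma \ref{reg}, almost surely every vague limit point of $\mu_n$ has a distribution function $F$ with
\[
F(x)\le F^\kappa(x)\le F((1+\kappa)x)+\sqrt\kappa,\qquad x\ge0 .
\]
Hence $F$ has total mass one and $F=\lim_\kappa F^\kappa$. Thus $\mu_n$ converges almost surely to a deterministic probability measure $\mu$. This measure is the weak limit of the $\mu^\kappa$ and dominates each of them stochastically.

For a fixed profile, $\cT_\kappa\rho$ increases when $\kappa$ decreases and when $s$ increases. By Lemma \ref{comp}, the same is true of $\rho^\kappa$. Let $\rho$ be the increasing limit of $\rho^\kappa$ as $\kappa\downarrow0$. Then $Y^\kappa\uparrow Y$, which gives \eqref{stieltjes}. Moreover, $Y=Y(s)$ is increasing in $s$. So for $s'>s$,
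\[
\P(Y(s)=\infty)\le\E\frac{Y(s')}{s'+Y(s')}=\int\frac x{s'+x}\,\mu(dx),
\]
and this tends to zero as $s'\to\infty$. Since also $\psi_t\le\psi_t^\kappa$, the profile $\rho$ is proper.

For almost all $t$, the potentials $V_t^\kappa$ decrease in the order $\preceq$, and their exponents converge to $\psi_t$ by dominated convergence. In the monotone coupling they therefore decrease to a copy of $V_t$. A supremum commutes with increasing limits, so $h_\kappa(V_t^\kappa)\uparrow h(V_t)$. Thus $\rho$ solves \eqref{fix}. It is the only proper solution by Lemma \ref{comp}, and Theorem \ref{main} is proved. \qed

\section{Proofs of Theorem \ref{gauss} and Corollary \ref{chain}}\label{proof2}

Write $\Phi_s(\mu)=\int\log(1+x/s)\,\mu(dx)$ and $a=\int_0^1\sqrt{v_t}\,dt$. By Fubini's theorem,
\begin{equation}\label{Phi}
\Phi_s(\mu)=\int_s^\infty\Big(\int\frac x{r+x}\,\mu(dx)\Big)\frac{dr}r=\int_0^\infty\frac{\mu((x,\infty))}{s+x}\,dx .
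\end{equation}
From \eqref{hG}, \eqref{gausseq} and $\gamma(s)\le1/s$ we get $1-s\gamma(s)\le a/(2\sqrt s)$. Hence
\begin{equation}\label{PhiG}
\Phi_s(\mu^G)\le a/\sqrt s .
\end{equation}

\subsection{Interpolation}

For $0\le\theta\le1$, toss a coin at time zero. With probability $\theta$ run $Z$, and otherwise run the Gaussian martingale. This mixture is an It\^o semimartingale. Let $\rho^{\kappa,\theta}$ be its solution for $\kappa\ge0$. Let $Y^{\kappa,\theta}$ be the variable \eqref{Y}, formed with this profile and with the quadratic variation of $Z$ itself. If the Gaussian martingale is used instead, \eqref{Y} takes the constant value $\int v_t\bar h_t\,dt=\E Y^{\kappa,\theta}$. For $\kappa>0$ we claim that
\begin{equation}\label{interp}
\Phi_s(\mu^{G,\kappa})-\Phi_s(\mu^\kappa)=\int_0^1\Big(\log\big(s+\E Y^{\kappa,\theta}\big)-\E\log\big(s+Y^{\kappa,\theta}\big)\Big)\,d\theta ,
\end{equation}
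where $\mu^{G,\kappa}$ is the measure $\mu^\kappa$ for the Gaussian martingale.

Replace both processes by their approximations of finite type from Section \ref{approx}, and regard the outcome of the coin as part of the type. By \eqref{schur}, the first column multiplies $\det(1+\K_n^\kappa/s)$ by $1+Y^{(n)}/s$. Since the columns are exchangeable,
\[
\frac d{d\theta}\,\frac1n\E\log\det\Big(1+\frac{\K_n^\kappa}s\Big)=\E_1\log\Big(1+\frac{Y^{(n)}}s\Big)-\E_0\log\Big(1+\frac{Y^{(n)}}s\Big).
\]
Here $\E_1$ and $\E_0$ are conditional on the first column coming from $Z$ and from the Gaussian martingale, respectively. Integrate over $\theta$. Then let $n\to\infty$ using Lemma \ref{finite}, and $p\to\infty$ using Lemma \ref{stable}. The logarithms are uniformly integrable in both limits. For fixed $p$, the variables $Y^{(n)}$ and $\frac1n\tr\K_n^\kappa$ are bounded. Uniformly in $p$ and $\theta$, the conditional means of $Y^p$ are at most $H\E|q|$. The same bound holds for the first moments of the limiting spectral measures, since these give the function $sx/(s+x)$ the integral $\E[sY^p/(s+Y^p)]$ for every $s$. This proves \eqref{interp}.

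Now let $\kappa\downarrow0$. By weak convergence and stochastic domination, $\Phi_s(\mu^\kappa)\to\Phi_s(\mu)$, and likewise for $\mu^G$. We have $Y^{\kappa,\theta}\uparrow Y^{0,\theta}$. For $\theta<1$ the mean $\E Y^{0,\theta}$ is finite, because $\rho^{0,\theta}$ is proper. The integrand in \eqref{interp} is nonnegative by Jensen's inequality, so Fatou's lemma yields
\begin{equation}\label{gap}
\Phi_s(\mu^G)-\Phi_s(\mu)\ge\int_0^1\Big(\log\big(s+\E Y^{0,\theta}\big)-\E\log\big(s+Y^{0,\theta}\big)\Big)\,d\theta\ge0 .
\end{equation}
Together with \eqref{PhiG}, this proves part (i) of Theorem \ref{gauss}.

\subsection{The case of equality}

Suppose that $\mu=\mu^G$, and fix $s>0$. By \eqref{gap}, $Y^{0,\theta}$ is almost surely constant for some $\theta\in(0,1)$.

If a potential $V$ has $\nu\ne0$, then $h(V)$ is not constant. Indeed, $h(V)$ is always positive. On the other hand, for every $\delta>0$ the event $V([0,\delta])\ge1/\delta$ has positive probability. On this event, let $w(0)=1$ and let $w_0$ be the minimum of $|w|$ on $[0,\delta]$. The denominator in \eqref{green} is then at least $((1-w_0)^2+w_0^2)/\delta$, so $h(V)\le2\delta$.

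By \eqref{bnu}, the mixture satisfies $\nu_{\tau_1}\ne0$ almost surely on the event that $Z$ jumps. Given such a path, $Y^{0,\theta}$ is a sum of independent terms, of which $J_1h_1$ is not constant. Therefore $Z$ is almost surely continuous. Since \eqref{Y} takes the same constant value for both outcomes of the coin, the mixture has $b_t=v_t/(s+Y^{0,\theta})$ and $\nu_t=0$. So $\rho^{0,\theta}$ also solves the equation of the Gaussian martingale. By Section \ref{diff} it consists of the point masses at $h_t^G(s)$. Hence $\int c_th_t^G(s)\,dt=Y^{0,\theta}$ is constant.

Conversely, suppose that $Z$ is continuous and that $\int c_th_t^G(s)\,dt$ is constant for every $s$. This constant equals its mean $\int v_th_t^G(s)\,dt$. So the Gaussian solution also solves \eqref{fix} for $Z$, and \eqref{stieltjes} gives $\mu=\mu^G$. This proves part (ii).

\subsection{The tail of the limit}

Let $y=\infty$, and let $V_t$ be the potentials of the solution for $s$. Define $\tilde V_t(I)=\sqrt s\,V_t(\sqrt s\,I)$. A change of variables in \eqref{green} gives $h(V_t)=\sqrt s\,h(\tilde V_t)$ and $N_0(\tilde V_t)=\sqrt s\,N_0(V_t)$. So by \eqref{trace},
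\[
\sqrt s\int\frac x{s+x}\,\mu(dx)=\int_0^1N_0(\tilde V_t)\,dt .
\]
The exponent of $\tilde V_t$ is $\tilde\psi_t(u)=\sqrt s\,\psi_t(\sqrt s\,u)\le uv_t$. By \eqref{stieltjes}, $Y/s\to0$ in probability as $s\to\infty$. Dominated convergence in \eqref{bnu} therefore shows that $\tilde\psi_t(u)\to uv_t$ in $L^1(dt)$.

Every sequence $s\to\infty$ has a subsequence along which this holds for almost all $t$ and all rational $u$. Along it, \eqref{Abound} and Lemma \ref{greenlem}(ii) give, for every $\kappa>0$,
\[
N_0(\tilde V_t)\ge\frac{\tilde\psi_t(u)}{u+H}\,\E h_\kappa(\tilde V_t)\to\frac{uv_t}{u+H}\cdot\frac1{2\sqrt{v_t+\kappa^2}} .
\]
Let $u\to\infty$ and then $\kappa\to0$. By Fatou's lemma,
\[
\liminf_{s\to\infty}\sqrt s\int\frac x{s+x}\,\mu(dx)\ge\frac a2 .
\]
With \eqref{Phi}, \eqref{PhiG} and part (i), this yields $\sqrt s\,\Phi_s(\mu)\to a$.

We now use Karamata's Tauberian theorem for the Stieltjes transform and the monotone density theorem \cite[Theorems 1.7.4 and 1.7.2]{BGT87}. They state that a nonincreasing $f\ge0$ with $\sqrt s\int_0^\infty f(x)(s+x)^{-1}dx\to a$ satisfies $\sqrt xf(x)\to a/\pi$. By \eqref{Phi} this proves part (iii). \qed

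\subsection{Long periods of observation}\label{long}

It remains to prove case (i) of Corollary \ref{chain}. With $T=T_n$, write
\[
\frac{f(\xi_{Tt})}{\sqrt T}=\frac{f(\xi_0)}{\sqrt T}+\sqrt T\int_0^tQf(\xi_{Tr})\,dr+M_t,\qquad d\langle M\rangle_t=\Gamma(\xi_{Tt})\,dt .
\]
The vector of increments of the drift has expected squared norm $O(T/m)=O(\Delta_n)$. As $y<\infty$, the norm of $\bC$ is bounded, so the drift is negligible in all forms $d^T\bR d$ with $0\le\bR\le\bC$. The function $\Gamma$ is bounded, so the first part of the proof of Lemma \ref{forms} applies to $M$, uniformly in $T$.

Let $0\le\phi\le H$ be deterministic. The jumps of $M$ are $O(T^{-1/2})$, so $\int\phi\,d([M]-\langle M\rangle)$ has mean zero and variance $O(1/T)$. Since the chain mixes exponentially, the same is true of $\int\phi(t)(\Gamma(\xi_{Tt})-v)\,dt$. Altogether,
\[
d^T\bR d-\frac vm\tr\bR\to0
\]
in probability, uniformly in $0\le\bR\le\bC$. This also holds for the increments of $\sqrt v\,B$. By Remark \ref{samecov} and the same bound on the drift, it holds for the Gaussian process with the covariance of $f(\xi_{Tt})/\sqrt T$ as well. By Lemma \ref{lind}, all three models have the same limit $\mu^\kappa$ for every $\kappa>0$. Lemma \ref{reg} removes $\kappa$ as in Section \ref{remove}, and the common limit is $\mu_{v,y}$. \qed

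\begin{thebibliography}{FMPW26}

\bibitem[BCS23]{BCS23}
R.~Biswas, W.-K. Chen, and A.~Sen.
\newblock Free energy of a diluted spin glass model with quadratic Hamiltonian.
\newblock {\em Ann. Probab.}, 51, 2023.

\bibitem[BDG09]{BDG09}
S.~Belinschi, A.~Dembo, and A.~Guionnet.
\newblock Spectral measure of heavy tailed band and covariance random matrices.
\newblock {\em Comm. Math. Phys.}, 289:1023--1055, 2009.

\bibitem[BGT87]{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock {\em Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem[BL10]{BL10}
C.~Bordenave and M.~Lelarge.
\newblock Resolvent of large random graphs.
\newblock {\em Random Structures Algorithms}, 37:332--352, 2010.

\bibitem[BMP15]{BMP15}
M.~Banna, F.~Merlev\`ede, and M.~Peligrad.
\newblock On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries.
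\newblock {\em Stochastic Process. Appl.}, 125:2700--2726, 2015.

\bibitem[BT08]{BT08}
T.~Bienaim\'e and C.~Texier.
\newblock Localization for one-dimensional random potentials with large local fluctuations.
\newblock arXiv:0807.0772, 2008.

\bibitem[BZ08]{BZ08}
Z.~Bai and W.~Zhou.
\newblock Large sample covariance matrices without independence structures in columns.
\newblock {\em Statist. Sinica}, 18:425--442, 2008.

\bibitem[Cha06]{Cha06}
S.~Chatterjee.
\newblock A generalization of the Lindeberg principle.
\newblock {\em Ann. Probab.}, 34:2061--2076, 2006.

\bibitem[CM24]{CM24}
C.~Cheng and A.~Montanari.
\newblock Dimension free ridge regression.
\newblock {\em Ann. Statist.}, 52, 2024.

\bibitem[Dys53]{Dys53}
F.~J. Dyson.
\newblock The dynamics of a disordered linear chain.
\newblock {\em Phys. Rev.}, 92:1331--1338, 1953.

\bibitem[FL60]{FL60}
H.~L. Frisch and S.~P. Lloyd.
\newblock Electron levels in a one-dimensional random lattice.
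\newblock {\em Phys. Rev.}, 120:1175--1189, 1960.

\bibitem[FL12]{FL12}
O.~Friesen and M.~L\"owe.
\newblock On the spectral density of large sample covariance matrices with Markov dependent columns.
\newblock arXiv:1203.3749, 2012.

\bibitem[FMPW26]{FMPW26}
Z.~Fan, R.~Ma, E.~Paquette, and Z.~Wang.
\newblock Anisotropic local law for non-separable sample covariance matrices.
\newblock arXiv:2602.17960, 2026.

\bibitem[JP12]{JP12}
J.~Jacod and P.~Protter.
\newblock {\em Discretization of Processes}.
\newblock Springer, 2012.

\bibitem[JW23]{JW23}
M.~Jirak and M.~Wahl.
\newblock Relative perturbation bounds with applications to empirical covariance operators.
\newblock {\em Adv. Math.}, 412, 2023.

\bibitem[Kot76]{Kot76}
S.~Kotani.
\newblock On asymptotic behaviour of the spectra of a one-dimensional Hamiltonian with a certain random coefficient.
\newblock {\em Publ. Res. Inst. Math. Sci.}, 12:447--492, 1976.

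\bibitem[LP18]{LP18}
G.~Last and M.~Penrose.
\newblock {\em Lectures on the Poisson Process}.
\newblock Cambridge University Press, 2018.

\bibitem[MM26]{MM26}
R.~Ma and T.~Misiakiewicz.
\newblock The anisotropic local law for sample covariance matrices under quadratic-form concentration.
\newblock arXiv:2609.09440, 2026.

\bibitem[MP67]{MP67}
V.~A. Mar\v cenko and L.~A. Pastur.
\newblock Distribution of eigenvalues in certain sets of random matrices.
\newblock {\em Mat. Sb. (N.S.)}, 72 (114):507--536, 1967.

\bibitem[MP16]{MP16}
F.~Merlev\`ede and M.~Peligrad.
\newblock On the empirical spectral distribution for matrices with long memory and independent rows.
\newblock {\em Stochastic Process. Appl.}, 126:2734--2760, 2016.

\bibitem[MWY23]{MWY23}
T.~Mei, C.~Wang, and J.~Yao.
\newblock On singular values of data matrices with general independent columns.
\newblock {\em Ann. Statist.}, 51, 2023.

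\bibitem[OW21]{OW21}
A.~Onatski and C.~Wang.
\newblock Spurious factor analysis.
\newblock {\em Econometrica}, 89:591--614, 2021.

\bibitem[Sal13]{Sal13}
J.~Salez.
\newblock Weighted enumeration of spanning subgraphs in locally tree-like graphs.
\newblock {\em Random Structures Algorithms}, 43:377--397, 2013.

\bibitem[Sil95]{Sil95}
J.~W. Silverstein.
\newblock Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices.
\newblock {\em J. Multivariate Anal.}, 55:331--339, 1995.

\bibitem[TSW22]{TSW22}
U.~M. Tomasini, A.~Sclocchi, and M.~Wyart.
\newblock Failure and success of the spectral bias prediction for Laplace kernel ridge regression: the case of low-dimensional data.
\newblock In {\em Proceedings of the 39th International Conference on Machine Learning}, 2022.

\bibitem[Yas16]{Yas16}
P.~Yaskov.
\newblock Necessary and sufficient conditions for the Marchenko--Pastur theorem.
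\newblock {\em Electron. Commun. Probab.}, 21, 2016.

\bibitem[ZL11]{ZL11}
X.~Zheng and Y.~Li.
\newblock On the estimation of integrated covariance matrices of high dimensional diffusion processes.
\newblock {\em Ann. Statist.}, 39:3121--3151, 2011.

\end{thebibliography}

\end{document}
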